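\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dir}{\boldsymbol{\delta}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\Law}{Law}

\title[Vanishing acceleration cost with velocity interactions]{Vanishing acceleration cost in mean field games with velocity interactions: the effective system and the optimal rate in the monotone case}
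\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study deterministic mean field games (MFG) with control of acceleration as the weight $\eps$ of the acceleration cost tends to zero. The Lagrangian may depend in a non-separable way on the joint law of positions and velocities. It is uniformly convex and of quadratic growth in the velocity, uniformly in the other variables, and the initial distribution has compact support. We prove that solutions converge, along subsequences, to an effective MFG system whose Hamiltonian is an average over entire solutions of a fast game in the velocity variable. If the velocity gradient of the Lagrangian is strictly monotone on random velocities, this system is the MFG of control system. In general it is not: we give a smooth example in dimension three where the MFG of control system has a unique solution and no subsequence converges to it. Finally, we consider Lasry--Lions monotone data which are locally Lipschitz together with their gradients, with a terminal cost depending on positions only. If the initial positions have a bounded density, the whole family converges at the optimal rate $\sqrt\eps$, up to an initial layer in the velocities.
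\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When some variables of a control system move much faster than the others, one tries to replace them by their equilibrium values and to keep a problem for the slow variables alone. This works if the fast motion settles down. If it keeps oscillating, the limit has to be described by invariant measures of the fast flow and by an effective Hamiltonian, see \cite{AV,AG,AB}. For mean field games (MFG), introduced in \cite{LL,HMC}, singular limits have been studied in connection with homogenization \cite{CDM,LS}, with aggregation and flocking \cite{BC}, and with fast common noise \cite{DGT}.

This paper concerns MFG with control of acceleration \cite{AMMT,CM1}. A player pays
\[
\int_t^T\Big(\frac\eps2|\ddot\gamma(s)|^2+L(\gamma(s),\dot\gamma(s),\mu^\eps_s)\Big)ds+g(\gamma(T),\mu^\eps_T),
\]
where $\mu^\eps_s$ is the joint distribution of positions and velocities. Equilibria are described by the following system on $[0,T]\times\R^{2d}$:
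\begin{equation}\label{eq:eps}
\begin{cases}
-\partial_tu^\eps+\frac1{2\eps}|D_vu^\eps|^2-v\cdot D_xu^\eps-L(x,v,\mu^\eps_t)=0,\\
\partial_t\mu^\eps_t+v\cdot D_x\mu^\eps_t-\frac1\eps\ddiv_v(\mu^\eps_tD_vu^\eps)=0,\\
\mu^\eps_0=\mu_0,\qquad u^\eps(T,x,v)=g(x,\mu^\eps_T).
\end{cases}
\end{equation}
The limit $\eps\downarrow0$ was first studied by Mendico \cite{Men}, for absolutely continuous $\mu_0$ and along subsequences. If $L$ and $g$ depend only on the space marginal $m^\eps_t$ of $\mu^\eps_t$, the limit is a classical MFG \cite[Theorem 3.2]{Men}. If $L=\frac12|v|^2+L_0(x,\mu)$, it is a MFG of control in the sense of \cite{GV,CL}, see \cite[Theorem 3.4]{Men} and Remark \ref{rem:compare} below. The introduction of \cite{Men} asserts that the second result extends to any Lagrangian. Later, Cannarsa and Mendico \cite{CM2} obtained rates for singularly perturbed Hamilton--Jacobi equations by the nonlinear adjoint method. They applied them to \eqref{eq:eps} with a bounded running cost, which excludes the uniformly convex costs of \cite{Men} and of this paper, and they took the form of the limit system from \cite{Men}.

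In both theorems of \cite{Men} the gradient $D_vL$ does not depend on the velocities of the other players. Each velocity then relaxes by itself, in a time of order $\sqrt\eps$. As soon as the velocities interact, as in any alignment model, the fast motion is itself a game, and it need not come to rest. We treat this general case. Throughout, $L$ is uniformly convex and of quadratic growth in $v$, uniformly in $(x,\mu)$, the cost $g$ is bounded and Lipschitz in $x$, and $\mu_0$ is any probability measure with compact support. Our results and methods are the following.

\begin{enumerate}
\item {\bf Convergence to an effective MFG system.} With no separability or monotonicity assumption, $(u^\eps,m^\eps)$ converges along subsequences to a solution of a closed system of MFG type (Theorem \ref{thm:main1}). Its Hamiltonian is an average over entire solutions of the fast game. The proof records the behaviour of $\mu^\eps$ at the scale $\sqrt\eps$ in a Young measure on curves. This device is due to Alberti and M\"uller \cite{AM}, and the role of invariant measures goes back to \cite{AV}. The point here is that a single player has exactly one bounded response to each fast motion of the population, even though the fast game may have many solutions.

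\item {\bf Convergence to MFG of control.} If $V\mapsto D_vL(X,V,\Law(X,V))$ is strictly monotone for each fixed $X$, the only entire solution of the fast game is stationary, and the limit is the MFG of control system (Theorem \ref{thm:main2}). No monotonicity in the position is required. This covers the two settings of \cite{Men}, the Lasry--Lions monotone Lagrangians, and saturated Cucker--Smale interactions of any strength. Some condition of this kind is needed. In Theorem \ref{thm:main4} we give a smooth example with $d=3$ in which the unique solution of the MFG of control system is at rest, while every solution of \eqref{eq:eps} travels a distance of order one. So the extension to arbitrary Lagrangians asserted in \cite{Men} does not hold. Non-strict monotonicity is not sufficient either.

\item {\bf Rate of convergence.} Let $L$ and $g$ be Lasry--Lions monotone and locally Lipschitz together with their gradients, and let $g$ depend only on the space marginal. If the initial positions have a bounded density, then $u^\eps$ and $m^\eps$ converge at the rate $\sqrt\eps$, and so does $\mu^\eps$ outside an initial layer (Theorem \ref{thm:main3}). This rate is optimal. For a general density we obtain an explicit modulus, which is optimal for $m^\eps$. The monotonicity need not be strict, and the limit value function may have singularities. The difficulty is that the initial layer costs an amount of order $\sqrt\eps$, so that the usual Lasry--Lions argument would lead only to $\eps^{1/4}$. We apply that argument to competitors which exchange their slow parts and keep their own layers, and the cost of the layer cancels.
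\end{enumerate}

Section \ref{sec:prelim} collects notation. Section \ref{sec:setting} contains the assumptions and the four main results, which are proved in this order in Sections \ref{sec:proof1}--\ref{sec:proof4}.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item The horizon $T>0$ is fixed. We always write $\delta=\sqrt\eps$ and assume $0<\delta\le\min\{1,T\}$.
\item $B_R$ is the open ball of centre $0$ and radius $R$, in $\R^d$ or in $\R^{2d}$. We write $\mathcal L^d$ for the Lebesgue measure, $\Dir_z$ for the Dirac mass at $z$, and $\pi_1(x,v)=x$.
\item $f\sharp\mu$ is the image of $\mu$ under $f$, and $\Law(Z)$ is the law of a random variable $Z$. Randomness serves only to label the players.
\item $C$ and $c$ denote positive constants which depend only on the data, and $C_R$ may also depend on $R$. They change from line to line, and never depend on $\eps$ or on the choice of a solution of \eqref{eq:eps}.
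\end{itemize}

\subsection{The Wasserstein distance}
Let $\PP(S)$ be the set of Borel probability measures on a metric space $S$, and $\PP_1(S)$ the subset of those with a finite first moment. The Wasserstein distance on $\PP_1(\R^n)$ is
\[
d_1(\mu,\mu')=\inf\{\E|Z-Z'|:\ \Law(Z)=\mu,\ \Law(Z')=\mu'\}.
\]
We use the following standard facts, see \cite[Chapters 5 and 7]{AGS}. If $S$ is compact, then $\PP(S)$ is weakly compact, and on $\PP(\Bb_R)$ the distance $d_1$ metrizes weak convergence. Two measures with a common marginal can be coupled so that the corresponding components coincide (gluing lemma). Finally, for $S$ compact,
\begin{equation}\label{eq:support}
\eta_n\to\eta\text{ weakly and }\eta_n(S_n)=1\ \Longrightarrow\ \text{each }z\in\spt\eta\text{ is a limit of points }z_n\in S_n.
\end{equation}

\section{Setting and main results}\label{sec:setting}

We make the following standing assumptions on $L:\R^{2d}\times\PP_1(\R^{2d})\to\R$, on $g:\R^d\times\PP_1(\R^{2d})\to\R$ and on $\mu_0$.
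\begin{itemize}
\item[{\bf(H1)}] $L$ and $g$ are continuous. For each $\mu$, the functions $L(\cdot,\cdot,\mu)$ and $g(\cdot,\mu)$ are of class $C^1$.
\item[{\bf(H2)}] There are $\lambda,M>0$ such that $v\mapsto L(x,v,\mu)-\frac\lambda2|v|^2$ is convex and
\[
|L|+|D_xL|\le M(1+|v|^2),\qquad|D_vL|\le M(1+|v|),\qquad|g|+|D_xg|\le M.
\]
\item[{\bf(H3)}] $\mu_0\in\PP(\R^{2d})$ has compact support. We set $m_0=\pi_1\sharp\mu_0$.
\end{itemize}
If differentiable convex functions converge pointwise to a differentiable function, their gradients converge locally uniformly. Hence $D_vL$ is continuous in all its variables. The function $D_xL$ is Borel, and we shall not need more. We have
\begin{equation}\label{eq:convex}
(D_vL(x,v,\mu)-D_vL(x,v',\mu))\cdot(v-v')\ge\lambda|v-v'|^2.
\end{equation}
Set
\[
H(x,p,\mu)=\sup_{v\in\R^d}\{-p\cdot v-L(x,v,\mu)\},\qquad b(x,p,\mu)=-D_pH(x,p,\mu).
\]
Thus $b$ is the unique solution of $D_vL(x,b,\mu)+p=0$. It is continuous, and $|b|\le(M+|p|)/\lambda$. For a flow $\mu\in C([0,T];\PP_1(\R^{2d}))$ we write
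\[
I_t(\gamma;\mu)=\int_t^TL(\gamma,\dot\gamma,\mu_s)\,ds+g(\gamma(T),\mu_T),\qquad J^\eps_t(\gamma;\mu)=\frac\eps2\int_t^T|\ddot\gamma|^2ds+I_t(\gamma;\mu).
\]

\begin{definition}\label{def:sol}
A pair $(u^\eps,\mu^\eps)$ is a solution of \eqref{eq:eps} if $\mu^\eps\in C([0,T];\PP_1(\R^{2d}))$, $\mu^\eps_0=\mu_0$,
\begin{equation}\label{eq:value}
u^\eps(t,x,v)=\inf\{J^\eps_t(\gamma;\mu^\eps):\ \gamma\in H^2(t,T;\R^d),\ \gamma(t)=x,\ \dot\gamma(t)=v\},
\end{equation}
and there is a random $C^1$ curve $X^\eps$ which is almost surely a minimizer for $u^\eps(0,X^\eps_0,\dot X^\eps_0)$ and satisfies $\Law(X^\eps_t,\dot X^\eps_t)=\mu^\eps_t$ for all $t$. We set $m^\eps_t=\pi_1\sharp\mu^\eps_t$.
\end{definition}

These are the mild solutions of \cite{CM1}. They include the solutions used in \cite{Men}, for which $\mu^\eps_t$ is the image of $\mu_0$ under the optimal flow. They exist for every $\eps$ by Corollary \ref{cor:exist}.

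\subsection{Convergence to an effective MFG system}
Extend $t\mapsto\mu^\eps_t$ to $\R$ as an even $2T$-periodic function. The \emph{fast profile} of the population at time $t$ is the curve
\[
\nu^{\eps,t}_\tau=\mu^\eps_{t+\delta\tau},\qquad\tau\in\R.
\]
We shall see in \eqref{eq:K} that there is a constant $K$, depending only on the data, such that all fast profiles belong to
\[
\KK=\{\nu:\R\to\PP(\Bb_K)\ :\ d_1(\nu_\tau,\nu_{\tau'})\le K|\tau-\tau'|\},\qquad\Bb_K\subset\R^{2d}.
\]
With locally uniform convergence, $\KK$ is a compact metrizable space. We call $\Lambda\in\PP(\KK)$ \emph{invariant} if it is invariant under all the shifts $S_\sigma\nu=\nu_{\cdot+\sigma}$.

For $(x,p,\nu)\in\R^{2d}\times\KK$, the equation
\begin{equation}\label{eq:cell}
W''(\tau)=D_vL(x,W(\tau),\nu_\tau)+p,\qquad\tau\in\R,
\end{equation}
has a unique bounded solution $W=W[x,p,\nu]$, see Lemma \ref{lem:cell}. Set
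\[
w(x,p,\nu)=W(0),\qquad\ell(x,p,\nu)=\tfrac12|W'(0)|^2+L(x,W(0),\nu_0).
\]
For invariant $\Lambda$, the effective Hamiltonian and Lagrangian are
\begin{align*}
\Hb(x,p,\Lambda)&=-\int_\KK\big(\ell(x,p,\nu)+p\cdot w(x,p,\nu)\big)\Lambda(d\nu),\\
\Lb(x,v,\Lambda)&=\sup_{p\in\R^d}\{-p\cdot v-\Hb(x,p,\Lambda)\}.
\end{align*}
By Lemma \ref{lem:Hbar}, $\Hb$ is convex and $C^1$ in $p$. Finally, given $m\in\PP(\R^d)$ with compact support and a bounded Borel vector field $q$ defined $m$-a.e., let
\[
\CC(m,q)=\big\{\nu\in\KK:\ \nu_\tau=\big(\Id,W[\,\cdot\,,q(\cdot),\nu](\tau)\big)\sharp m\ \text{ for all }\tau\in\R\big\}.
\]
This is the set of entire solutions of the \emph{fast game}. In this game the position $x$ is a frozen label with law $m$, the state is the velocity $W$, and the running cost is $\frac12|W'|^2+L(x,W,\nu_\tau)+q(x)\cdot W$.

\begin{theorem}[{\bf Main result 1}]\label{thm:main1}
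Assume {\bf(H1)}--{\bf(H3)}. Let $\eps_k\downarrow0$ and let $(u^{\eps_k},\mu^{\eps_k})$ be solutions of \eqref{eq:eps}. Then there are a bounded Lipschitz function $u^0$ on $[0,T]\times\R^d$, a flow $m^0\in C([0,T];\PP_1(\R^d))$, a Borel family $(\Lambda_t)_{t\in[0,T]}$ of invariant measures and an even curve $\nu^T\in\KK$ such that, along a subsequence,
\begin{equation}\label{eq:conv}
\begin{aligned}
&u^{\eps_k}(t,x,v)\to u^0(t,x)&&\text{locally uniformly on }[0,T]\times\R^{2d},\\
&m^{\eps_k}\to m^0&&\text{in }C([0,T];\PP_1(\R^d)),\\
&dt\otimes\Dir_{\nu^{\eps_k,t}}\to dt\otimes\Lambda_t&&\text{weakly on }[0,T]\times\KK,
\end{aligned}
\end{equation}
and $\nu^{\eps_k,T}\to\nu^T$. For every $t\in(0,T]$ the function $u^0(t,\cdot)$ is differentiable $m^0_t$-a.e., and
\begin{equation}\label{eq:eff}
\begin{cases}
(i)\ \ -\partial_tu^0+\Hb(x,D_xu^0,\Lambda_t)=0,\\
(ii)\ \ \partial_tm^0_t-\ddiv\big(m^0_tD_p\Hb(x,D_xu^0,\Lambda_t)\big)=0,\\
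(iii)\ \ \spt\Lambda_t\subset\CC(m^0_t,D_xu^0(t,\cdot))\ \text{ for a.e. }t,\qquad\nu^T\in\CC(m^0_T,D_xu^0(T,\cdot)),\\
m^0_0=m_0,\qquad u^0(T,x)=g(x,\nu^T_0).
\end{cases}
\end{equation}
Equation $(i)$ holds almost everywhere, and $u^0$ is its variational solution:
\begin{equation}\label{eq:effvalue}
u^0(t,x)=\min_{\gamma\in AC,\ \gamma(t)=x}\Big\{\int_t^T\Lb(\gamma(s),\dot\gamma(s),\Lambda_s)\,ds+g(\gamma(T),\nu^T_0)\Big\}.
\end{equation}
Equation $(ii)$ holds in the sense of distributions, and $m^0_t=\Law(X^0_t)$ for a random curve $X^0$ which is almost surely a minimizer for $u^0(0,X^0_0)$.
\end{theorem}

\subsection{Convergence to MFG of control}
The MFG of control system associated with $L$ and $g$ is
\begin{equation}\label{eq:mfgc}
\begin{cases}
(i)\ \ -\partial_tu^0+H(x,D_xu^0,\mu^0_t)=0,\\
(ii)\ \ \partial_tm^0_t-\ddiv\big(m^0_tD_pH(x,D_xu^0,\mu^0_t)\big)=0,\\
(iii)\ \ \mu^0_t=\big(\Id,-D_pH(\cdot,D_xu^0(t,\cdot),\mu^0_t)\big)\sharp m^0_t,\\
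m^0_0=m_0,\qquad u^0(T,x)=g(x,\mu^0_T).
\end{cases}
\end{equation}
By a solution we mean a bounded Lipschitz function $u^0$ and a flow $\mu^0\in C([0,T];\PP_1(\R^{2d}))$, with $m^0_t=\pi_1\sharp\mu^0_t$, such that $(i)$ holds in the viscosity sense and $(ii)$ in the sense of distributions. We also require that, for every $t\in(0,T]$, the function $u^0(t,\cdot)$ be differentiable $m^0_t$-a.e.\ and that $(iii)$ hold.

For bounded random vectors $X,V$ set
\[
A_X(V)=D_vL(X,V,\Law(X,V)).
\]
\begin{itemize}
\item[{\bf(H4)}] For all bounded random vectors $X,V,V'$ with $\E|V-V'|>0$,
\[
\E\big[(A_X(V)-A_X(V'))\cdot(V-V')\big]>0.
\]
\end{itemize}

\begin{theorem}[{\bf Main result 2}]\label{thm:main2}
Assume {\bf(H1)}--{\bf(H4)}. Then there is $\mu^0\in C([0,T];\PP_1(\R^{2d}))$ such that, along the subsequence of Theorem \ref{thm:main1},
\[
\mu^{\eps_k}\to\mu^0\quad\text{in }C([t_0,T];\PP_1(\R^{2d}))\quad\text{for every }t_0\in(0,T),
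\]
and $(u^0,\mu^0)$ is a solution of \eqref{eq:mfgc}.
\end{theorem}

\begin{remark}\label{rem:H4}
Assumption {\bf(H4)} holds in each of the following cases.

(a) $D_vL$ depends on $\mu$ only through $\pi_1\sharp\mu$. This follows from \eqref{eq:convex}.

(b) $L$ is Lasry--Lions monotone, that is,
\begin{equation}\label{eq:LL}
\int_{\R^{2d}}\big(L(x,v,\mu)-L(x,v,\mu')\big)\,d(\mu-\mu')\ge0
\end{equation}
for all compactly supported $\mu,\mu'$. Indeed, let $\mu=\Law(X,V)$ and $\mu'=\Law(X,V')$. By {\bf(H2)},
\[
A_X(V)\cdot(V-V')\ge L(X,V,\mu)-L(X,V',\mu)+\tfrac\lambda2|V-V'|^2.
\]
Adding the symmetric inequality and using \eqref{eq:LL}, we get
\begin{equation}\label{eq:strong}
\E\big[(A_X(V)-A_X(V'))\cdot(V-V')\big]\ge\lambda\,\E|V-V'|^2.
\end{equation}

(c) $L=\frac12|v|^2+\frac12\int\kappa(x-y)|v-\Pi(v')|^2\mu(dy,dv')+f(x,\mu)$, where $\kappa\in C^1_b(\R^d)$ is even and nonnegative, and $\Pi$ is bounded and $1$-Lipschitz. This is a saturated form of the Cucker--Smale cost of \cite{SS}. Let $U=V-V'$ and let $(\tilde X,\tilde U)$ be an independent copy of $(X,U)$. The expectation in {\bf(H4)} is at least
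\[
\E|U|^2+\E\big[\kappa(X-\tilde X)(|U|^2-|U||\tilde U|)\big]=\E|U|^2+\tfrac12\E\big[\kappa(X-\tilde X)(|U|-|\tilde U|)^2\big].
\]
\end{remark}

\begin{remark}\label{rem:compare}
Case (a) contains the setting of \cite[Theorem 3.2]{Men}, and that of \cite[Theorem 3.4]{Men} with $L_0$ and $D_xL_0$ bounded. The absolute continuity of $\mu_0$ and the moduli of continuity in the measure assumed there are not needed. Our statement differs from \cite[Theorem 3.4]{Men} in two further points. The velocity in $(iii)$ is $-D_xu^0$ in that setting, rather than $D_xu^0$. Moreover, the convergence of $\mu^\eps$ is in general not uniform up to $t=0$. For instance, if $L=\frac12|v|^2$ and $g=0$, then $\mu^0_t=m_0\otimes\Dir_0$, while $\mu^\eps_0=\mu_0$.
\end{remark}

\subsection{Rate of convergence}
We now add the following assumptions.
\begin{itemize}
\item[{\bf(R1)}] $g=g(x,m)$ depends on $\mu$ only through $m=\pi_1\sharp\mu$. For every $R$, the functions $L,D_xL,D_vL$ of $(x,v,\mu)$ and the functions $g,D_xg$ of $(x,m)$ are Lipschitz on $\Bb_R\times\PP(\Bb_R)$, where $\PP(\Bb_R)$ carries the distance $d_1$.
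\item[{\bf(R2)}] $L$ satisfies \eqref{eq:LL}, and $\int(g(x,m)-g(x,m'))\,d(m-m')\ge0$ for all compactly supported $m,m'$.
\item[{\bf(R3)}] $m_0$ is absolutely continuous with respect to $\mathcal L^d$.
\end{itemize}
The rate is expressed through the modulus
\[
\omega(r)=\sup\{m_0(E):\ \mathcal L^d(E)\le r\}.
\]
It tends to $0$ with $r$, and $\omega(r)\le\|m_0\|_{L^q}\,r^{1-1/q}$ for $1<q\le\infty$.

\begin{theorem}[{\bf Main result 3}]\label{thm:main3}
Assume {\bf(H1)}--{\bf(H3)} and {\bf(R1)}--{\bf(R3)}. Then the limit $(u^0,\mu^0)$ in Theorem \ref{thm:main2} does not depend on the sequence of solutions. Every solution of \eqref{eq:eps} satisfies, for all $t\in[0,T]$ and $(x,v)\in\Bb_R$,
\begin{align}
|u^\eps(t,x,v)-u^0(t,x)|&\le C_R\,\omega(\sqrt\eps),\label{eq:rateu}\\
d_1(m^\eps_t,m^0_t)&\le C\,\omega(\sqrt\eps),\label{eq:ratem}\\
d_1(\mu^\eps_t,\mu^0_t)&\le C\Big(\omega(\sqrt\eps)+e^{-\frac t4\sqrt{\lambda/\eps}}\Big).\label{eq:ratemu}
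\end{align}
In particular, if $m_0$ has a bounded density, $\omega(\sqrt\eps)$ can be replaced by $\sqrt\eps$.
\end{theorem}

\subsection{Sharpness of the results}

\begin{theorem}[{\bf Main result 4}]\label{thm:main4}
\leavevmode
\begin{itemize}
\item[(a)] Let $d=3$ and $g=0$. There is a Lagrangian satisfying {\bf(H1)}, {\bf(H2)} and {\bf(R1)} with the following properties. The relation $\mu=(\Id,-D_pH(\cdot,q(\cdot),\mu))\sharp m$ has exactly one solution for every compactly supported $m$ and every bounded $q$. For every compactly supported $\mu_0$ with mean velocity $(1,0,0)$, the only solution of \eqref{eq:mfgc} is $u^0=0$, $\mu^0_t=m_0\otimes\Dir_0$. Nevertheless, there is $c>0$ such that, for all small $\eps$, every solution of \eqref{eq:eps} satisfies
\[
d_1(m^\eps_T,m^0_T)\ge c\qquad\text{and}\qquad u^\eps(0,x,0)\ge c\quad\text{for all }x.
\]
\item[(b)] Let $d=T=1$. There are data satisfying {\bf(H1)}--{\bf(H3)}, and {\bf(H4)} with $\ge$ in place of $>$, and there is a sequence of solutions of \eqref{eq:eps} whose limit $(u^0,m^0)$ does not come from any solution of \eqref{eq:mfgc}.
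\item[(c)] Let $d=T=1$ and $L=\frac12v^2$. If $g=0$, then $u^\eps(0,x,1)-u^0(0,x)\ge\frac14\sqrt\eps$. If $g(x)=2\cos x$, if $m_0$ has any nondecreasing probability density on $[-1,0]$, and if $\mu_0=m_0\otimes\mathcal L^1|_{[1,2]}$, then $d_1(m^\eps_1,m^0_1)\ge\frac12\omega(\sqrt\eps)$ for $\eps\le\frac1{16}$.
\end{itemize}
\end{theorem}

\section{Proof of Theorem \ref{thm:main1}}\label{sec:proof1}

In this section we assume {\bf(H1)}--{\bf(H3)}. We first bound the minimizers and the value function, and solve \eqref{eq:cell}. We then show that at the fast scale every minimizer follows a solution of \eqref{eq:cell}. This allows us to identify first $u^0$, and then the fast profiles.

In the next two lemmas $\mu^\eps$ is any continuous flow, and $u^\eps$ is given by \eqref{eq:value}.

\begin{lemma}\label{lem:apriori}
Let $t<T$, $x\in\R^d$ and $|v|\le R$. Then $u^\eps(t,x,v)$ has a minimizer. Given a minimizer $\gamma$, let $V=\dot\gamma$ and define its costate by
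\[
p(s)=D_xg(\gamma(T),\mu^\eps_T)+\int_s^TD_xL(\gamma,V,\mu^\eps_r)\,dr.
\]
Then $V\in C^2([t,T])$,
\begin{equation}\label{eq:EL}
\eps\ddot V=D_vL(\gamma,V,\mu^\eps_s)+p,\qquad\dot V(T)=0,
\end{equation}
and
\begin{equation}\label{eq:bounds}
|V|+\delta|\dot V|+\eps|\ddot V|+|p|+|\dot p|\le C_R,
\end{equation}
where $C_R$ depends only on $R,\lambda,M,T$.
\end{lemma}

\begin{proof}
By {\bf(H2)} we have $L\ge\frac\lambda4|v|^2-C$, so a minimizer exists by the direct method. Comparison with the straight line gives $\int_t^T|V|^2\le C_R$, and hence $|p|\le C_R$. After an integration by parts, the first variation reads
\[
\int_t^T\Big(\eps\dot V\cdot\dot\psi+(D_vL(\gamma,V,\mu^\eps_s)+p)\cdot\psi\Big)ds=0\qquad\text{for all }\psi\in H^1\text{ with }\psi(t)=0.
\]
This gives $V\in C^2$ and \eqref{eq:EL}.

Extend each of $\gamma,V,p,\mu^\eps$ to $[t,2T-t]$ by even reflection at $T$. Since $\dot V(T)=0$, the extension of $V$ is $C^2$ and solves the differential equation in \eqref{eq:EL}. By \eqref{eq:convex},
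\begin{equation}\label{eq:maxpr}
\frac\eps2\frac{d^2}{ds^2}|V|^2\ge\lambda|V|^2-(M+|p|)|V|.
\end{equation}
Looking at a maximum point of $|V|$, we find $|V|\le\max\{R,(M+\|p\|_\infty)/\lambda\}$. The bounds on $\dot p$ and $\eps\ddot V$ follow. Finally, by Taylor's formula in the first case and by $\dot V(T)=0$ in the second,
\begin{equation}\label{eq:interp}
\delta|\dot V(s)|\le
\begin{cases}
|V(s+\delta)-V(s)|+\eps\sup_{[s,T]}|\ddot V|&\text{if }s+\delta\le T,\\
\eps\sup_{[s,T]}|\ddot V|&\text{if }s\le T<s+\delta.
\end{cases}
\end{equation}
This bounds $\delta\dot V$.
\end{proof}

From now on, positions, velocities and costates are always extended beyond $T$ by even reflection. This agrees with the extension of $\mu^\eps$ in Section \ref{sec:setting}. We also recall the dynamic programming principle. For $t_1<t_2\le T$ and $\gamma\in H^2(t_1,t_2)$,
\begin{equation}\label{eq:dpp}
u^\eps(t_1,\gamma(t_1),\dot\gamma(t_1))-u^\eps(t_2,\gamma(t_2),\dot\gamma(t_2))\le\int_{t_1}^{t_2}\Big(\frac\eps2|\ddot\gamma|^2+L(\gamma,\dot\gamma,\mu^\eps_s)\Big)ds,
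\end{equation}
with equality along minimizers.

\begin{lemma}\label{lem:value}
For $|v|,|v'|\le R$ we have $|u^\eps(t,x,v)|\le C_R$ and
\[
|u^\eps(t,x,v)-u^\eps(t',x',v')|\le C_R(|t-t'|+|x-x'|+\delta).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:bounds}. The second is clear if $t=t'=T$. Let $t=t'<T$ and let $\gamma$ be a minimizer for $u^\eps(t,x,v)$. Set
\[
\varphi(s)=x'-x+\delta(1-e^{-(s-t)/\delta})(v'-v).
\]
Then $\gamma+\varphi$ is admissible for $u^\eps(t,x',v')$. Moreover $|\varphi|\le|x-x'|+2R\delta$ and $|\dot\varphi|+\delta|\ddot\varphi|\le4Re^{-(s-t)/\delta}$. By {\bf(H2)} and \eqref{eq:bounds}, the cost of $\gamma+\varphi$ exceeds that of $\gamma$ by at most $C_R(|x-x'|+\delta)$. By symmetry the case $t=t'$ follows. If $t<t'$, then \eqref{eq:dpp} and \eqref{eq:bounds} give $|u^\eps(t,x,v)-u^\eps(t',\gamma(t'),\dot\gamma(t'))|\le C_R(t'-t)$, and we apply the previous case at time $t'$.
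\end{proof}

\begin{corollary}\label{cor:exist}
System \eqref{eq:eps} has a solution.
\end{corollary}

\begin{proof}
We use the fixed point argument of \cite{CC,CM1}. Let $\spt\mu_0\subset\Bb_R$. Let $S$ be the compact subset of $C^1([0,T];\R^d)$ formed by the curves with $(\gamma(0),\dot\gamma(0))\in\spt\mu_0$ whose velocity is $(C_R/\delta)$-Lipschitz. The measures $\eta\in\PP(S)$ under which $(\gamma(0),\dot\gamma(0))$ has law $\mu_0$ form a nonempty compact convex set $\mathcal E$. Each $\eta\in\mathcal E$ defines a flow $\mu^\eta$, which depends continuously on $\eta$.

The set of pairs $(\eta,\gamma)\in\mathcal E\times S$ such that $\gamma$ minimizes $J^\eps_0(\cdot;\mu^\eta)$ for its own initial data is closed. Indeed, the cost is lower semicontinuous, and a competitor can be adapted to nearby initial data by adding a small affine function. Associate with $\eta$ the set of elements of $\mathcal E$ carried by such minimizers. This set is convex, and it is nonempty by Lemma \ref{lem:apriori} and measurable selection. By \eqref{eq:support} the correspondence has closed graph. The Kakutani--Fan--Glicksberg theorem gives a fixed point, which is the law of the required curve $X^\eps$.
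\end{proof}

Given a solution, we write $V^\eps=\dot X^\eps$ and denote by $P^\eps$ the costate of $X^\eps$. After discarding a null set, every realization of $X^\eps$ is a minimizer with initial data in $\spt\mu_0$. By Lemma \ref{lem:apriori} we can fix $K$, depending only on the data, such that
\begin{equation}\label{eq:K}
|(X^\eps_t,V^\eps_t)|\le K,\qquad|V^\eps_t|+\delta|\dot V^\eps_t|\le K.
\end{equation}
Hence $d_1(\mu^\eps_t,\mu^\eps_s)\le K|t-s|/\delta$, and so $\nu^{\eps,t}\in\KK$.

\begin{lemma}\label{lem:cell}
Equation \eqref{eq:cell} has a unique bounded solution $W[x,p,\nu]$. The map $(x,p,\nu)\mapsto W[x,p,\nu]$ is continuous with values in $C^1_{loc}(\R)$, and $W[x,p,S_\sigma\nu]=W[x,p,\nu](\cdot+\sigma)$.
\end{lemma}

\begin{proof}
Minimize $\int_{-n}^n(\frac12|W'|^2+L(x,W,\nu_\tau)+p\cdot W)\,d\tau$ on $H^1_0(-n,n)$. The minimizer solves \eqref{eq:cell} on $(-n,n)$. As in \eqref{eq:maxpr}, it satisfies $|W|\le(M+|p|)/\lambda$. Hence $|W''|$ and $|W'|$ are bounded by $C(1+|p|)$. Letting $n\to\infty$ we get a solution on $\R$ with the same bounds.

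If $W$ and $\tilde W$ are bounded solutions, then $y=|W-\tilde W|^2$ satisfies $y''\ge2\lambda y$ by \eqref{eq:convex}. A bounded convex function on $\R$ is constant, so $y=0$. The last two assertions follow from uniqueness, the above bounds and the Ascoli--Arzel\`a theorem.
\end{proof}

In particular $w$ and $\ell$ are continuous. Hence $\Hb$ is bounded and uniformly continuous on bounded sets of $(x,p)$, uniformly in $\Lambda$.

\begin{lemma}\label{lem:Hbar}
Let $\Lambda$ be invariant. Then $\Hb(x,\cdot,\Lambda)$ is convex and $C^1$, and
\begin{gather}
\int D_vL(x,w(x,p,\nu),\nu_0)\,\Lambda(d\nu)=-p,\label{eq:meanp}\\
-D_p\Hb(x,p,\Lambda)=\int w(x,p,\cdot)\,d\Lambda,\qquad\Lb\big(x,-D_p\Hb(x,p,\Lambda),\Lambda\big)=\int\ell(x,p,\cdot)\,d\Lambda.\label{eq:DH}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that $F,F_1\in C(\KK)$ and $\frac d{d\sigma}F(S_\sigma\nu)=F_1(S_\sigma\nu)$. Integrating over $\sigma\in[0,1]$ and using invariance, we find $\int F_1\,d\Lambda=0$. The choice $F(\nu)=W[x,p,\nu]'(0)$ gives \eqref{eq:meanp}.

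Next let $W=W[x,p,\nu]$ and $\tilde W=W[x,\tilde p,\nu]$, with the corresponding $w,\ell$ and $\tilde w,\tilde\ell$. By convexity and \eqref{eq:cell},
\[
\tilde\ell+p\cdot\tilde w-\ell-p\cdot w\ge\big[W'\cdot(\tilde W'-W')+W''\cdot(\tilde W-W)\big](0)=\big[W'\cdot(\tilde W-W)\big]'(0).
\]
The right-hand side has zero mean under $\Lambda$, by the first paragraph. Therefore
\[
\Hb(x,p,\Lambda)\ge\Hb(x,\tilde p,\Lambda)-(p-\tilde p)\cdot\int w(x,\tilde p,\cdot)\,d\Lambda.
\]
So $\Hb(x,\cdot,\Lambda)$ has at each $\tilde p$ a subgradient which depends continuously on $\tilde p$. This proves convexity, differentiability and the first identity in \eqref{eq:DH}. For $v=-D_p\Hb(x,p,\Lambda)$ the supremum defining $\Lb$ is attained at $p$, which gives the second identity.
\end{proof}

We now choose the subsequence. It has the following three properties.
\begin{itemize}
\item $u^{\eps_k}$ converges locally uniformly to a bounded Lipschitz function $u^0(t,x)$. This is possible by Lemma \ref{lem:value} and the Ascoli--Arzel\`a argument.
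\item $\nu^{\eps_k,T}\to\nu^T$, and $dt\otimes\Dir_{\nu^{\eps_k,t}}$ converges weakly to a measure $\Theta=dt\otimes\Lambda_t$. This is possible because $\KK$ is compact.
\item The law of $(X^{\eps_k},P^{\eps_k})$ converges weakly to the law of a random curve $(X^0,P^0)$. Indeed, by \eqref{eq:bounds} these laws are carried by a fixed compact subset of $C([0,T];\R^{2d})$.
\end{itemize}
Set $m^0_t=\Law(X^0_t)$. The flows $m^{\eps_k}$ are equi-Lipschitz, so \eqref{eq:conv} holds. The curve $\nu^T$ is even, and $u^0(T,\cdot)=g(\cdot,\nu^T_0)$. Since $S_\sigma\nu^{\eps,t}=\nu^{\eps,t+\delta\sigma}$, for $\phi\in C_c(0,T)$ and $F\in C(\KK)$ we have
\[
\int\phi(t)F(S_\sigma\nu^{\eps,t})\,dt=\int\phi(t-\delta\sigma)F(\nu^{\eps,t})\,dt.
\]
Pass to the limit, with $\sigma$ rational and $F$ in a countable dense set. It follows that $\Lambda_t$ is invariant for a.e.\ $t$, and we redefine it on a null set so that it is invariant for all $t$.

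Let $t<T$. We call $(\gamma,p)$ a \emph{limit extremal} on $[t,T]$ if it is the uniform limit of pairs $(\gamma_n,p_n)$ of the following kind: $(\eps_n)$ is a subsequence of $(\eps_k)$, the points $(x_n,v_n)$ are bounded, and $\gamma_n$ is a minimizer for $u^{\eps_n}(t,x_n,v_n)$ with costate $p_n$. We write $V_n$ for the velocity of $\gamma_n$. By \eqref{eq:bounds}, limit extremals are Lipschitz, and for each $x$ there is one with $\gamma(t)=x$. By \eqref{eq:support}, the pair $(X^0,P^0)$ is almost surely a limit extremal on $[0,T]$.

\begin{lemma}\label{lem:track}
Let $(\gamma,p)$ be a limit extremal on $[t,T]$, and write $W^{s,\nu}=W[\gamma(s),p(s),\nu]$.
\begin{itemize}
\item[(a)] If $s_n\to s\in(t,T]$ and $\nu^{\eps_n,s_n}\to\nu$, then $V_n(s_n+\delta_n\,\cdot)\to W^{s,\nu}$ in $C^1_{loc}(\R)$.
\item[(b)] If $F$ is continuous on $[t_1,t_2]\times\R^{3d}\times\PP(\Bb_K)$, where $t\le t_1<t_2\le T$, then
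\[
\int_{t_1}^{t_2}F(s,\gamma_n,V_n,\delta_n\dot V_n,\mu^{\eps_n}_s)\,ds\to\int_{t_1}^{t_2}\!\!\int_\KK F\big(s,\gamma(s),W^{s,\nu}(0),(W^{s,\nu})'(0),\nu_0\big)\Lambda_s(d\nu)\,ds.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The point $s$ is interior to $[t,2T-t]$. So the functions $W_n(\tau)=V_n(s_n+\delta_n\tau)$ are defined on intervals which exhaust $\R$. They are bounded in $C^2$ by \eqref{eq:bounds}, and
\[
W_n''(\tau)=D_vL\big(\gamma_n(s_n+\delta_n\tau),W_n(\tau),\nu^{\eps_n,s_n}_\tau\big)+p_n(s_n+\delta_n\tau).
\]
Every limit point in $C^1_{loc}$ is thus a bounded solution of \eqref{eq:cell} with data $(\gamma(s),p(s),\nu)$. By Lemma \ref{lem:cell} it equals $W^{s,\nu}$.

(b) Denote the integrands on the left and on the right by $F_n(s)$ and $G(s,\nu)$. The function $G$ is continuous. Fix $s>t$. By compactness of $\KK$, and by (a) applied along subsequences, $F_n(s)-G(s,\nu^{\eps_n,s})\to0$. We conclude by dominated convergence and the third line of \eqref{eq:conv}, since $\Theta$ does not charge $\{t_1,t_2\}\times\KK$.
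\end{proof}

\begin{proposition}\label{prop:extremal}
Let $(\gamma,p)$ be a limit extremal on $[t,T]$. Then
\begin{gather}
\dot\gamma(s)=-D_p\Hb(\gamma(s),p(s),\Lambda_s)\quad\text{for a.e. }s,\label{eq:ext1}\\
u^0(t_1,\gamma(t_1))-u^0(t_2,\gamma(t_2))=\int_{t_1}^{t_2}\!\!\int\ell(\gamma(s),p(s),\cdot)\,d\Lambda_s\,ds=\int_{t_1}^{t_2}\Lb(\gamma,\dot\gamma,\Lambda_s)\,ds\label{eq:ext2}
\end{gather}
for $t\le t_1<t_2\le T$, and
\begin{equation}\label{eq:ext3}
p(s)=D_xg(\gamma(T),\nu^T_0)+\int_s^Tf(r)\,dr,\qquad f(r):=\int D_xL\big(\gamma(r),W^{r,\nu}(0),\nu_0\big)\Lambda_r(d\nu).
\end{equation}
Moreover, $p(t)$ is a Fr\'echet supergradient of $u^0(t,\cdot)$ at $\gamma(t)$. For $s\in(t,T]$, the function $u^0(s,\cdot)$ is differentiable at $\gamma(s)$ and $D_xu^0(s,\gamma(s))=p(s)$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:track}(b), applied to the components of the velocity, and \eqref{eq:DH} give \eqref{eq:ext1}. Let $\varphi\in C^2([t_1,t_2];\R^d)$ and apply \eqref{eq:dpp} to $\gamma_n+\varphi$. We have $\eps_n|\dot V_n+\ddot\varphi|^2=|\delta_n\dot V_n|^2+O(\delta_n)$. So Lemma \ref{lem:track}(b) gives
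\begin{equation}\label{eq:Phi}
u^0(t_1,(\gamma+\varphi)(t_1))-u^0(t_2,(\gamma+\varphi)(t_2))\le\Phi(\varphi),\quad\text{with equality for }\varphi=0,
\end{equation}
where
\[
\Phi(\varphi)=\int_{t_1}^{t_2}\!\!\int\Big(\tfrac12|(W^{s,\nu})'(0)|^2+L\big(\gamma+\varphi,W^{s,\nu}(0)+\dot\varphi,\nu_0\big)\Big)\Lambda_s(d\nu)\,ds.
\]
The equality case and \eqref{eq:DH} give \eqref{eq:ext2}.

By dominated convergence, the restriction of $\Phi$ to any finite dimensional space is differentiable at $0$. By \eqref{eq:meanp} its differential is
\[
\Phi'(0)\varphi=\int_{t_1}^{t_2}(f\cdot\varphi-p\cdot\dot\varphi)\,ds.
\]
Take $t_1=t$, $t_2=T$ and $\varphi(t)=0$. By \eqref{eq:Phi}, the quantity $\Phi(\varphi)+g(\gamma(T)+\varphi(T),\nu^T_0)$ is minimal at $\varphi=0$. If $\tilde p$ denotes the right-hand side of the formula for $p$ in \eqref{eq:ext3}, we obtain $\int_t^T(\tilde p-p)\cdot\dot\varphi\,ds=0$ for all such $\varphi$. This proves \eqref{eq:ext3}.

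Consequently, for all $t_1<t_2$,
\[
\Phi'(0)\varphi=p(t_1)\cdot\varphi(t_1)-p(t_2)\cdot\varphi(t_2).
\]
Use \eqref{eq:Phi} with the affine functions $\varphi$ which equal $h$ at one endpoint and $0$ at the other. We get
\begin{align*}
u^0(t_1,\gamma(t_1)+h)&\le u^0(t_1,\gamma(t_1))+p(t_1)\cdot h+o(|h|),\\
u^0(t_2,\gamma(t_2)+h)&\ge u^0(t_2,\gamma(t_2))+p(t_2)\cdot h+o(|h|).
\end{align*}
This proves the last assertions for times smaller than $T$. At time $T$ they follow from \eqref{eq:ext3}.
\end{proof}

\begin{proposition}\label{prop:HJ}
The function $u^0$ satisfies equation $(i)$ of \eqref{eq:eff} almost everywhere, and \eqref{eq:effvalue} holds. If $(\gamma,p)$ is a limit extremal, then $\gamma$ is a minimizer in \eqref{eq:effvalue}.
\end{proposition}

\begin{proof}
Since $C(\KK)$ is separable, $\frac1h\int_t^{t+h}\Lambda_s\,ds\to\Lambda_t$ weakly as $h\downarrow0$, for a.e.\ $t$. Let $t$ be such a time, and let $u^0$ be differentiable at $(t,x)$. Take a limit extremal with $\gamma(t)=x$. By Proposition \ref{prop:extremal} we have $p(t)=D_xu^0(t,x)$, and $\gamma$ has right derivative $\int w(x,p(t),\cdot)\,d\Lambda_t$ at $t$. Differentiating \eqref{eq:ext2} with respect to $t_2$ at $t_2=t_1=t$, we find
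\[
-\partial_tu^0(t,x)-p(t)\cdot\int w(x,p(t),\cdot)\,d\Lambda_t=\int\ell(x,p(t),\cdot)\,d\Lambda_t.
\]
This is equation $(i)$ at $(t,x)$.

Let $u_r$ be the mollification of $u^0$ in $x$ at scale $r$. By Fubini's theorem, almost every $s$ is such that $u^0$ is differentiable and satisfies $(i)$ at $(s,y)$ for a.e.\ $y$. For such $s$, dominated convergence shows that $u_r$ is differentiable at $(s,y)$ for \emph{every} $y$. Jensen's inequality and the uniform continuity of $\Hb$ then give
\[
-\partial_tu_r(s,y)+\Hb(y,D_xu_r(s,y),\Lambda_s)\le o(1)\qquad\text{as }r\to0,
\]
uniformly in $s$ and locally uniformly in $y$. Hence, along any absolutely continuous curve $\xi$,
\[
-\frac d{ds}u_r(s,\xi(s))\le\Lb(\xi(s),\dot\xi(s),\Lambda_s)+o(1)\qquad\text{for a.e. }s.
\]
Integrating and letting $r\to0$, we see that $u^0(t,x)$ is at most the cost of any competitor in \eqref{eq:effvalue}. By \eqref{eq:ext2}, limit extremals give equality.
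\end{proof}

\begin{proposition}\label{prop:profile}
Let $(\eps_n)$ be a subsequence of $(\eps_k)$. If $t_n\to t\in(0,T]$ and $\nu^{\eps_n,t_n}\to\nu$, then $\nu\in\CC(m^0_t,D_xu^0(t,\cdot))$.
\end{proposition}

\begin{proof}
Fix $\tau\in\R$. We claim that
\[
\big|V^{\eps_n}_{t_n+\delta_n\tau}-W[X^{\eps_n}_t,P^{\eps_n}_t,\nu](\tau)\big|\to0
\]
uniformly over all realizations. If not, choose realizations for which this quantity stays away from $0$ along a subsequence. By \eqref{eq:bounds}, a further subsequence converges to a limit extremal. This contradicts Lemma \ref{lem:track}(a) and the continuity of $W$.

We also have $|X^{\eps_n}_{t_n+\delta_n\tau}-X^{\eps_n}_t|\to0$ uniformly. Passing to the limit in the laws, we obtain
\[
\nu_\tau=\Law\big(X^0_t,W[X^0_t,P^0_t,\nu](\tau)\big).
\]
By Proposition \ref{prop:extremal}, almost surely $u^0(t,\cdot)$ is differentiable at $X^0_t$ and $P^0_t=D_xu^0(t,X^0_t)$. The assertion follows.
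\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
The convergences, the invariance of $\Lambda_t$ and the boundary conditions were obtained when we chose the subsequence. Proposition \ref{prop:HJ} gives $(i)$, formula \eqref{eq:effvalue} and the optimality of $X^0$. Proposition \ref{prop:extremal} gives the differentiability statement, and shows that almost surely
\[
\dot X^0_t=-D_p\Hb\big(X^0_t,D_xu^0(t,X^0_t),\Lambda_t\big)\quad\text{for a.e. }t.
\]
Differentiating a test function along $X^0$ and taking expectations, we get $(ii)$. By \eqref{eq:support}, every $(t,\nu)\in\spt\Theta$ is a limit of points $(t_k,\nu^{\eps_k,t_k})$. For a.e.\ $t$ we have $\{t\}\times\spt\Lambda_t\subset\spt\Theta$. So the first part of $(iii)$ follows from Proposition \ref{prop:profile}. The second part is the case $t_n=T$ of that proposition.
\end{proof}

\section{Proof of Theorem \ref{thm:main2}}\label{sec:proof2}

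In view of Theorem \ref{thm:main1}, what is needed is a Liouville property for the fast game.

\begin{lemma}\label{lem:liouville}
Assume {\bf(H1)}--{\bf(H4)}. Then $\CC(m,q)$ has at most one element, and this element is a constant curve.
\end{lemma}

\begin{proof}
Let $\nu,\tilde\nu\in\CC(m,q)$ and let $X$ have law $m$. Set $V_\tau=W[X,q(X),\nu](\tau)$, and define $\tilde V_\tau$ in the same way from $\tilde\nu$. These processes are bounded together with their first two derivatives. They satisfy $V''=A_X(V)+q(X)$ and $\tilde V''=A_X(\tilde V)+q(X)$. Thus $y(\tau)=\E|V_\tau-\tilde V_\tau|^2$ satisfies
\[
y''\ge2\,\E\big[(A_X(V_\tau)-A_X(\tilde V_\tau))\cdot(V_\tau-\tilde V_\tau)\big]\ge0.
\]
Since $y$ is bounded, it is constant and $y''=0$. By {\bf(H4)} we get $V_\tau=\tilde V_\tau$ almost surely, so $\nu=\tilde\nu$. By Lemma \ref{lem:cell} the set $\CC(m,q)$ is invariant under shifts. Hence its only possible element is constant.
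\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
Let $t\in(0,T]$. By compactness of $\KK$, Proposition \ref{prop:profile} and Lemma \ref{lem:liouville}, the set $\CC(m^0_t,D_xu^0(t,\cdot))$ consists of exactly one constant curve. Call its value $\mu^0_t$. The same results show that $\mu^{\eps_n}_{t_n}\to\mu^0_t$ for every subsequence $(\eps_n)$ and all $t_n\to t$. This implies that $\mu^0$ is continuous on $(0,T]$, and that $\mu^{\eps_k}\to\mu^0$ uniformly on each interval $[t_0,T]$.

If $\nu$ is the constant curve $\mu$, then $W[x,p,\nu]$ is the constant $b(x,p,\mu)$. Hence $\nu^T_0=\mu^0_T$ and, for a.e.\ $t$,
\[
\Hb(\cdot,\cdot,\Lambda_t)=H(\cdot,\cdot,\mu^0_t),\qquad\Lb(\cdot,\cdot,\Lambda_t)=L(\cdot,\cdot,\mu^0_t).
\]
So equations $(ii)$ and $(iii)$ of \eqref{eq:mfgc} hold. The latter can be written as
\begin{equation}\label{eq:static0}
\mu^0_t=\Law\big(X^0_t,b(X^0_t,P^0_t,\mu^0_t)\big).
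\end{equation}
Let $\mu$ be a limit point of $\mu^0_t$ as $t\downarrow0$. Then $\mu=\Law(X^0_0,V)$, where $V=b(X^0_0,P^0_0,\mu)$ solves $A_{X^0_0}(V)=-P^0_0$. By {\bf(H4)} there is only one such $V$. Thus $\mu^0$ extends continuously to $[0,T]$, and \eqref{eq:static0} holds at $t=0$ too.

Finally, \eqref{eq:effvalue} reads $u^0(t,x)=\min_{\gamma(t)=x}I_t(\gamma;\mu^0)$. The Lagrangian $L(x,v,\mu^0_t)$ is continuous, and by \eqref{eq:ext1} there is a $C^1$ minimizer from every point. The standard dynamic programming argument \cite{BCD} shows that $u^0$ is a viscosity solution of $(i)$: straight lines give the subsolution inequality, and these minimizers give the supersolution inequality.
\end{proof}

For later use we note what Propositions \ref{prop:extremal} and \ref{prop:HJ} say under {\bf(H4)}. If $(\gamma,p)$ is a limit extremal on $[t,T]$, then $I_t(\gamma;\mu^0)=u^0(t,\gamma(t))$ and
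\begin{equation}\label{eq:ham}
\dot\gamma(s)=b(\gamma(s),p(s),\mu^0_s),\qquad p(s)=D_xg(\gamma(T),\mu^0_T)+\int_s^TD_xL(\gamma,\dot\gamma,\mu^0_r)\,dr.
\end{equation}

\section{Proof of Theorem \ref{thm:main3}}\label{sec:proof3}

We assume {\bf(H1)}--{\bf(H3)} and {\bf(R1)}--{\bf(R3)}, so that \eqref{eq:strong} and {\bf(H4)} hold. We first estimate the initial layer. We then show that almost optimal curves of the limit problem are close on average to the optimal ones. Finally we use {\bf(R2)} to connect the two estimates.

By \eqref{eq:convex} and {\bf(R1)}, the function $b$ is Lipschitz on $\Bb_R\times\PP(\Bb_R)$ for each $R$. The modulus $\omega$ is nondecreasing and subadditive, and $\omega(\mathcal L^d(\spt m_0))=1$. Therefore
\begin{equation}\label{eq:omega}
\omega(s)\le(1+s/r)\,\omega(r)\quad\text{for }s\ge0,\ r>0,\qquad r\le C\omega(r)\quad\text{for }0<r\le1.
\end{equation}

Results like the next lemma are known in the theory of MFG of control, see \cite{JM} and, for the distance $d_1$, \cite{LLLM}. We include a short proof under our assumptions.

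\begin{lemma}\label{lem:static}
For bounded random vectors $X,P$ there is a unique measure $\mu=\MM[X,P]$ such that $\mu=\Law(X,b(X,P,\mu))$. If $X,P,X',P'$ are bounded by $R$, then
\[
d_1(\MM[X,P],\MM[X',P'])\le C_R\,\E\big[|X-X'|+|P-P'|\big].
\]
\end{lemma}

\begin{proof}
The map $\mu\mapsto\Law(X,b(X,P,\mu))$ is continuous and takes values in $\PP(\Bb_{R'})$ for some $R'$. Schauder's theorem gives a fixed point. Let $\mu$ and $\mu'$ be any fixed points for $(X,P)$ and $(X',P')$, and let $\eta$ be the expectation in the statement. Set $V=b(X,P,\mu)$, $\tilde V=b(X,P,\mu')$ and $\tilde\mu=\Law(X,\tilde V)$. Then $d_1(\tilde\mu,\mu')\le C_R\eta$. Since $A_X(V)=-P=D_vL(X,\tilde V,\mu')$, we have
\[
|A_X(\tilde V)-A_X(V)|=|D_vL(X,\tilde V,\tilde\mu)-D_vL(X,\tilde V,\mu')|\le C_R\eta.
\]
By \eqref{eq:strong}, $d_1(\tilde\mu,\mu)\le(\E|\tilde V-V|^2)^{1/2}\le C_R\eta$. This proves the estimate, and uniqueness follows from it.
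\end{proof}

Fix any limit $(u^0,\mu^0)$ given by Theorem \ref{thm:main2}, with its random curve $(X^0,P^0)$, and let $V^0=\dot X^0$. Fix also any $\eps$ and any solution of \eqref{eq:eps}, not necessarily related to that limit. We write $(X,V,P)$ for $(X^\eps,V^\eps,P^\eps)$. By the gluing lemma we may assume that $X_0=X^0_0$. Define
\[
\hat\mu_t=\MM[X_t,P_t],\qquad\hat V_t=b(X_t,P_t,\hat\mu_t),\qquad\beta(t)=\delta+e^{-\sqrt\lambda\,t/(4\delta)}.
\]
Note that $\int_0^T\beta\,dt\le C\delta$. By \eqref{eq:static0} and \eqref{eq:ham} we have $\mu^0_t=\MM[X^0_t,P^0_t]$ and $V^0_t=b(X^0_t,P^0_t,\mu^0_t)$. By \eqref{eq:bounds} and Lemma \ref{lem:static}, the maps $\hat\mu,\mu^0,\hat V,V^0$ are bounded and Lipschitz in $t$, with a deterministic constant $C$.

\begin{proposition}\label{prop:layer}
Almost surely, $|V_t-\hat V_t|+\delta|\dot V_t|\le C\beta(t)$ for all $t\in[0,T]$.
\end{proposition}

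\begin{proof}
We use the following comparison twice. Let $y$ be $C^2$ on $[t-h,t+h]$, with $0\le y\le C_0$ and $\eps\ddot y(s)\ge\lambda y(s)-C_0(|s-t|^2+\rho^2)$. The function
\[
\frac{C_0}\lambda\Big(|s-t|^2+\rho^2+\frac{2\eps}\lambda\Big)+C_0\frac{\cosh(\sqrt\lambda(s-t)/\delta)}{\cosh(\sqrt\lambda h/\delta)}
\]
solves the corresponding equation and dominates $y$ at the endpoints. By the maximum principle,
\begin{equation}\label{eq:barrier}
y(t)\le C\big(\eps+\rho^2+e^{-\sqrt\lambda h/\delta}\big).
\end{equation}

Fix $t\in(0,T]$. Since $P_t=-A_{X_t}(\hat V_t)$, equation \eqref{eq:EL} gives, for $s\in[0,2t]$,
\[
\big|\eps\ddot V_s-\big(A_{X_t}(V_s)-A_{X_t}(\hat V_t)\big)\big|\le C|s-t|.
\]
By \eqref{eq:strong}, the function $y(s)=\E|V_s-\hat V_t|^2$ satisfies
\[
\eps\ddot y\ge2\lambda y-C|s-t|\sqrt y\ge\lambda y-C|s-t|^2.
\]
So \eqref{eq:barrier}, with $h=t$ and $\rho=0$, gives
\[
d_1(\mu^\eps_t,\hat\mu_t)\le C\big(\delta+e^{-\sqrt\lambda\,t/(2\delta)}\big)\qquad\text{for all }t\in(0,T].
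\]

Now let $s\in[t/2,3t/2]$. If $s>T$, its reflection $2T-s$ is still at least $t/2$. The last estimate and the Lipschitz continuity of $\hat\mu$ give $d_1(\mu^\eps_s,\hat\mu_t)\le C(|s-t|+\beta(t))$. Hence, for each realization,
\[
\big|\eps\ddot V_s-\big(D_vL(X_t,V_s,\hat\mu_t)-D_vL(X_t,\hat V_t,\hat\mu_t)\big)\big|\le C(|s-t|+\beta(t)).
\]
By \eqref{eq:convex} we can apply \eqref{eq:barrier} to $y(s)=|V_s-\hat V_t|^2$, with $h=t/2$ and $\rho=\beta(t)$. We obtain $|V_t-\hat V_t|\le C\beta(t)$. The last display with $s=t$ then gives $\eps|\ddot V_t|\le C\beta(t)$. Since $\beta$ is decreasing and $\hat V$ is Lipschitz, \eqref{eq:interp} gives $\delta|\dot V_t|\le C\beta(t)$. The case $t=0$ follows by continuity.
\end{proof}

An almost optimal curve which starts near a singularity of $u^0(0,\cdot)$ may be far from the optimal one. The next proposition says that few players are in this situation. It rests on the smallness in $L^1$ of the second differences of a semiconcave function. Bounds on the singularities of convex functions play a similar role in the stability of optimal transport, see \cite{CDMe}.

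\begin{proposition}\label{prop:growth}
Let $Y$ be a random $C^1$ curve with $Y_0=X^0_0$ and $|\dot Y|\le R$. Let $G=I_0(Y;\mu^0)-I_0(X^0;\mu^0)\ge0$. Then, for every $r\in(0,1]$,
\[
\E\int_0^T|\dot Y_t-V^0_t|\,dt\le C_R\Big(\frac{\E G}r+\omega(r)\Big).
\]
\end{proposition}

\begin{proof}
We may assume $\spt m_0\subset B_R$. Write $u=u^0(0,\cdot)$ and
\[
Q_t=D_xg(Y_T,m^0_T)+\int_t^TD_xL(Y,\dot Y,\mu^0_s)\,ds,\qquad e_t=D_vL(Y_t,\dot Y_t,\mu^0_t)+Q_t.
\]
Both are bounded by $C_R$. Let $\varphi$ be a curve with $|\varphi(0)|\le1$ and $|\dot\varphi|\le|e|$. By {\bf(R1)}, Taylor's formula and an integration by parts,
\begin{multline}\label{eq:taylor}
u(Y_0+\varphi(0))\le I_0(Y+\varphi;\mu^0)\\
\le u(Y_0)+G+Q_0\cdot\varphi(0)+\int_0^Te\cdot\dot\varphi\,dt+C_1\Big(|\varphi(0)|^2+\int_0^T|\dot\varphi|^2dt\Big),
\end{multline}
where $C_1\ge1$ depends only on $R$ and the data. We choose $C_1$ so large that \eqref{eq:taylor} also applies to $X^0$, and to one limit extremal from each point of $B_{R+1}$. For these curves $G=0$, and $Q$ is the costate in \eqref{eq:ham}.

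The choice $\varphi(0)=0$, $\dot\varphi=-e/(2C_1)$ gives
\begin{equation}\label{eq:residual}
\int_0^T|e|^2dt\le4C_1G.
\end{equation}
Next, for $|h|=r$ set
\[
N_h(x)=2C_1r^2+2u(x)-u(x+h)-u(x-h).
\]
Add \eqref{eq:taylor} for $Y$ with $\varphi\equiv h$ to \eqref{eq:taylor} for $X^0$ with $\varphi\equiv-h$. The result is
\begin{equation}\label{eq:costate}
(P^0_0-Q_0)\cdot h\le G+N_h(Y_0).
\end{equation}
The same computation with a single limit extremal shows that $N_h\ge0$ on $B_{R+1}$. Since $u$ is Lipschitz, $N_h\le C_Rr$. Let $\chi\in C^\infty_c(B_{R+1})$ be nonnegative and equal to $1$ on $B_R$. Moving the second difference from $u$ to $\chi$, we get
\[
\int_{B_R}N_h\,dx\le\int N_h\chi\,dx\le C_Rr^2.
\]
Let $\sigma(s)=\mathcal L^d(\{x\in B_R:N_h(x)>s\})$. By \eqref{eq:omega},
\[
\E N_h(Y_0)\le\int_0^{C_Rr}\omega(\sigma(s))\,ds\le\omega(r)\int_0^{C_Rr}\Big(1+\frac{\sigma(s)}r\Big)ds\le C_R\,r\,\omega(r).
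\]
Using \eqref{eq:costate} with the $2d$ vectors $h$ of length $r$ on the coordinate axes, we conclude that
\begin{equation}\label{eq:initial}
\E|P^0_0-Q_0|\le C_R\big(\E G/r+\omega(r)\big).
\end{equation}

Finally, $\dot Y=b(Y,Q-e,\mu^0_t)$ and $\dot Q=-D_xL(Y,\dot Y,\mu^0_t)$. By \eqref{eq:ham}, the pair $(X^0,P^0)$ solves the same system with $e=0$. Gronwall's lemma gives
\[
\int_0^T|\dot Y-V^0|\,dt\le C_R\Big(|P^0_0-Q_0|+\int_0^T|e|\,dt\Big).
\]
We conclude by \eqref{eq:initial} and \eqref{eq:residual}, since $\sqrt G\le r+G/r$ and $r\le C\omega(r)$.
\end{proof}

We now separate the slow part of $X-X^0$ from the initial layer. Set
\[
a=\sup_{t\in[0,T]}|\hat V_t-V^0_t|,\qquad Z_t=\int_0^t\min\{1,s/\delta\}(\hat V_s-V^0_s)\,ds,\qquad Y=X^0+Z.
\]
The random variable $a$ is bounded by $C$. The curve $Y$ is essentially $X$ without its layer, and $X-Z$ is essentially $X^0$ with the layer of $X$ attached.

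\begin{proposition}\label{prop:swap}
We have $|V_t-\dot Y_t|\le C\beta(t)$ and
\[
\E\big[I_0(Y;\mu^0)-I_0(X^0;\mu^0)\big]\le C\delta(\delta+\E a).
\]
\end{proposition}

\begin{proof}
We have $V_t-\dot Y_t=V_t-\hat V_t+(1-t/\delta)_+(\hat V_t-V^0_t)$, and $\beta\ge c$ on $[0,\delta]$. So the first bound follows from Proposition \ref{prop:layer}. Let $\rho_t=\Law(Y_t,\dot Y_t)$. Since $X_0=Y_0$, we deduce
\begin{equation}\label{eq:close}
|X_t-Y_t|\le C\delta,\qquad d_1(\mu^\eps_t,\rho_t)\le C\beta(t),\qquad d_1(m^\eps_T,\pi_1\sharp\rho_T)\le C\delta.
\end{equation}
Moreover
\[
Z_0=\dot Z_0=0,\qquad|Z|+|\dot Z|\le Ca,\qquad|\ddot Z|\le C+\frac a\delta\mathbf 1_{[0,\delta]}.
\]
Thus $X-Z$ is a competitor for $X$. The optimality of $X$ and the bound $\delta|\dot V|\le C\beta$ give
\begin{equation}\label{eq:opt}
I_0(X;\mu^\eps)-I_0(X-Z;\mu^\eps)\le\int_0^T\Big(\frac\eps2|\ddot Z|^2+\eps|\dot V||\ddot Z|\Big)dt\le C\delta(\delta+a).
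\end{equation}
The left-hand side equals $\int_0^1I_0'(X-sZ;\mu^\eps)Z\,ds$, where
\[
I_0'(\gamma;\mu)Z=\int_0^T\big(D_xL(\gamma,\dot\gamma,\mu_t)\cdot Z+D_vL(\gamma,\dot\gamma,\mu_t)\cdot\dot Z\big)dt+D_xg(\gamma(T),\pi_1\sharp\mu_T)\cdot Z_T.
\]
In the same way, $I_0(Y;\rho)-I_0(X^0;\rho)=\int_0^1I_0'(Y-sZ;\rho)Z\,ds$. By {\bf(R1)}, the first bound and \eqref{eq:close},
\[
|I_0'(X-sZ;\mu^\eps)Z-I_0'(Y-sZ;\rho)Z|\le Ca\Big(\delta+\int_0^T\beta\,dt\Big)\le Ca\delta.
\]
Together with \eqref{eq:opt}, this gives $I_0(Y;\rho)-I_0(X^0;\rho)\le C\delta(\delta+a)$. Finally, $\rho_t$ and $\mu^0_t$ are the laws of $(Y_t,\dot Y_t)$ and $(X^0_t,V^0_t)$. So {\bf(R2)} gives
\[
\E\big[I_0(Y;\mu^0)-I_0(X^0;\mu^0)\big]\le\E\big[I_0(Y;\rho)-I_0(X^0;\rho)\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main3}]
Let $\Delta=\E\int_0^T|V_t-V^0_t|\,dt$. Then
\[
\E\sup_t|X_t-X^0_t|\le\Delta,\qquad\int_0^Td_1(\mu^\eps_t,\mu^0_t)\,dt+d_1(m^\eps_T,m^0_T)\le C\Delta.
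\]
Comparing the definition of $P$ with \eqref{eq:ham} and using {\bf(R1)}, we get $\E\sup_t|P_t-P^0_t|\le C\Delta$. By Lemma \ref{lem:static} and the Lipschitz continuity of $b$, it follows that $\E a\le C\Delta$. Propositions \ref{prop:growth} and \ref{prop:swap} now give a constant $C_2$ such that
\[
\Delta\le C_2\Big(\delta+\omega(r)+\frac\delta r(\delta+\Delta)\Big)\qquad\text{for all }r\in(0,1].
\]
If $2C_2\delta\le1$, we take $r=2C_2\delta$ and absorb $\Delta/2$ in the left-hand side. Otherwise $\delta$ is bounded from below, and we use $\Delta\le C$. In both cases \eqref{eq:omega} gives
\[
\Delta\le C\omega(\delta).
\]
This proves \eqref{eq:ratem}. Since $|V_t-V^0_t|\le C\beta(t)+a$, it also proves \eqref{eq:ratemu}.

We turn to \eqref{eq:rateu}. For $t=T$ it follows from \eqref{eq:ratem}, so let $t<T$. For any curve with $|\gamma|+|\dot\gamma|\le C_R$, the above estimates give
\[
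|I_t(\gamma;\mu^\eps)-I_t(\gamma;\mu^0)|\le C_R\,\omega(\delta).
\]
Applying this to a minimizer for $u^\eps(t,x,v)$, we get $u^\eps(t,x,v)\ge u^0(t,x)-C_R\omega(\delta)$. Conversely, take a limit extremal with $\gamma(t)=x$, obtained from minimizers with zero initial velocity. Since $\mu^0$ is Lipschitz in time, \eqref{eq:ham} gives $|\dot\gamma|+|\ddot\gamma|\le C_R$. By Lemma \ref{lem:value},
\[
u^\eps(t,x,v)\le u^\eps(t,x,\dot\gamma(t))+C_R\delta\le I_t(\gamma;\mu^\eps)+C_R\delta\le u^0(t,x)+C_R\,\omega(\delta).
\]
This proves \eqref{eq:rateu}. The estimates hold for an arbitrary limit $(u^0,\mu^0)$ and an arbitrary solution of \eqref{eq:eps}. Since $\omega(\delta)\to0$, any two limits coincide.
\end{proof}

\section{Proof of Theorem \ref{thm:main4}}\label{sec:proof4}

We write $\bar v(\mu)=\int v\,\mu(dx,dv)$ for the mean velocity. In the first example, two components of the mean velocity never come to rest, and their oscillation pushes the population in the third direction.

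\begin{proof}[Proof of (a)]
Write points of $\R^3$ as $(z,z_3)$ with $z\in\R^2$. Let $\vartheta$ be a smooth function equal to $\pi$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\mathcal R_\vartheta$ be the rotation of the plane by the angle $\vartheta$. Set
\[
\psi(z)=\frac{|z|^2}{1+|z|^2},\qquad F(z,z_3)=\big(\mathcal R_{\vartheta(|z|)}z,\ z_3-\psi(z)\big),\qquad\Psi=\Id-F.
\]
The map $F$ is a smooth diffeomorphism of $\R^3$ with $F(0)=0$, and $\Psi$ is bounded and Lipschitz. Hence
\[
L(x,v,\mu)=\tfrac12|v-\Psi(\bar v(\mu))|^2
\]
satisfies {\bf(H1)}, {\bf(H2)} and {\bf(R1)}. We have $H=\frac12|p|^2-p\cdot\Psi(\bar v(\mu))$ and $b=\Psi(\bar v(\mu))-p$.

A solution of $\mu=(\Id,b(\cdot,q(\cdot),\mu))\sharp m$ is determined by its mean velocity $\bar v$, and the equation for the latter is $F(\bar v)=-\int q\,dm$. So there is exactly one solution. Since $H(x,0,\mu)=0$, the comparison principle gives $u^0=0$ for every solution of \eqref{eq:mfgc}. Then $(iii)$ gives $\mu^0_t=m^0_t\otimes\Dir_0$, and $(ii)$ gives $m^0_t=m_0$.

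Now take any solution of \eqref{eq:eps}, and let $(z(t),z_3(t))=\E V^\eps_t$. The costate vanishes. Taking expectations in \eqref{eq:EL}, we find
\begin{equation}\label{eq:mean}
\eps\ddot z=\mathcal R_{\vartheta(|z|)}z,\qquad\eps\ddot z_3=z_3-\psi(z).
\end{equation}
So $\zeta(\tau)=z(\delta\tau)$ solves the autonomous equation $\zeta''=\mathcal R_{\vartheta(|\zeta|)}\zeta$. For $|\zeta|\le1$ this equation is $\zeta''=-\zeta$. Thus the ball $\{|\zeta|^2+|\zeta'|^2<1\}$ is a union of complete orbits. Since $|\zeta(0)|=1$, our solution never enters it. By \eqref{eq:K}, the pair $(\zeta,\zeta')$ stays in the compact set $\{1\le|\zeta|^2+|\zeta'|^2\le K^2\}$.

As a function of the initial data, $\int_0^1\psi(\zeta)\,d\tau$ is continuous and positive on this set. Let $c_0>0$ be its minimum. Then
\[
\int_0^T\psi(z)\,dt\ge c_0\,\delta\lfloor T/\delta\rfloor\ge\frac{c_0T}2.
\]
Integrating the second equation in \eqref{eq:mean} and using $\eps|\dot z_3|\le K\delta$, we obtain
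\[
d_1(m^\eps_T,m_0)\ge|\E X^\eps_T-\E X^\eps_0|\ge\int_0^Tz_3\,dt\ge\frac{c_0T}2-C\delta.
\]
Moreover, by Jensen's inequality,
\[
\E\,u^\eps(0,X^\eps_0,V^\eps_0)\ge\frac12\int_0^T|F(z,z_3)|^2dt\ge\frac12\int_0^T|z|^2dt\ge\frac{c_0T}4.
\]
The function $u^\eps$ does not depend on $x$. By Lemma \ref{lem:value}, $u^\eps(0,x,0)\ge c_0T/4-C\delta$.
\end{proof}

\begin{proof}[Proof of (b)]
Choose smooth functions $\phi,f$ on $\R$, bounded together with their derivatives, such that $|\phi'|\le1$ and $f''\ge-1$, with $\phi(s)=s$ and $f(s)=-s^2/2$ on $[-3,3]$. Take
\[
L(x,v,\mu)=\tfrac12v^2-v\,\phi(\bar v(\mu))+f(x),\qquad g=0,\qquad\mu_0=\Dir_{(0,1)}.
\]
Assumptions {\bf(H1)}--{\bf(H3)} hold. The expectation in {\bf(H4)} is at least $\E|V-V'|^2-|\E(V-V')|^2\ge0$. Since $\int_0^1\varphi^2\le\frac12\int_0^1\dot\varphi^2$ when $\varphi(0)=0$, the functional $I_0(\cdot;\mu)$ is convex on the curves starting from $0$, for every flow $\mu$.

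Let $\alpha\to\infty$ along the roots of $\tan\alpha=\tanh\alpha$, and set
\[
\eps=\alpha^{-4},\qquad\sigma=\frac{\sin\alpha}{\sinh\alpha},\qquad\gamma(t)=\frac{\sin\alpha t+\sigma\sinh\alpha t}{\alpha(1+\sigma)}.
\]
Then $\gamma(0)=0$, $\dot\gamma(0)=1$, $\ddot\gamma(1)=\gamma^{(3)}(1)=0$ and $\eps\gamma^{(4)}=\gamma$. For large $\alpha$ we have $|\gamma|,|\dot\gamma|\le3$. Let $\mu^\eps_t=\Dir_{(\gamma(t),\dot\gamma(t))}$. Along $\gamma$ we have $D_vL=0$ and $p(t)=-\int_t^1\gamma=\eps\gamma^{(3)}(t)$, so \eqref{eq:EL} holds. By convexity $\gamma$ is a minimizer, and we have a solution of \eqref{eq:eps}.

As $\alpha\to\infty$, we have $\gamma\to0$ uniformly, $\eps\ddot\gamma^2=O(\alpha^{-2})$ and $\int_0^1\dot\gamma^2\to\frac12$. Hence any limit given by Theorem \ref{thm:main1} satisfies $m^0_t=\Dir_0$ and
\[
u^0(0,0)=\lim\int_0^1\Big(\frac\eps2\ddot\gamma^2-\frac12\dot\gamma^2-\frac12\gamma^2\Big)dt=-\frac14.
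\]
On the other hand, consider a solution of \eqref{eq:mfgc} with $m^0_t=\Dir_0$. Equations $(ii)$ and $(iii)$ force $\mu^0_t=\Dir_{(0,0)}$. By uniqueness of viscosity solutions, $u^0$ is then the value function for the Lagrangian $\frac12v^2+f(x)$. The zero curve is a critical point of this convex problem, so $u^0(0,0)=0$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\theta=\delta\tanh(1/\delta)\in[\delta/2,\delta)$ and $h(t)=\cosh((1-t)/\delta)/\cosh(1/\delta)$. Equip $H^1(0,1)$ with the scalar product $\langle y,z\rangle=\int_0^1(\eps\dot y\dot z+yz)\,dt$. We have $\langle h,h\rangle=\int_0^1h=\theta$. If $z(0)=0$, then $\langle h,z\rangle=0$ and $\langle1-h,z\rangle=\int_0^1z$. In particular $\langle1-h,1-h\rangle=1-\theta$.

Write the velocity of a competitor as $vh+z$ with $z(0)=0$, and minimize first among the curves with a given endpoint $y$. By the Cauchy--Schwarz inequality,
\[
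u^\eps(0,x,v)=\frac\theta2v^2+\min_{y\in\R}\Big\{\frac{(y-x-\theta v)^2}{2(1-\theta)}+g(y)\Big\},
\]
and the endpoint of any optimal curve attains this minimum. The same formula with $\theta=0$ describes the limit problem. If $g=0$, we get $u^\eps(0,x,1)-u^0(0,x)=\theta/2\ge\delta/4$.

Now let $g(y)=2\cos y$ and $0\le\theta\le\frac14$. At a minimum point the second order condition gives $\cos y\le\frac23$, so $|y|\ge\frac12$. Since $g$ is even, $y$ has the sign of $x+\theta v$ whenever the latter is nonzero. Hence $m^0_1$ is carried by $(-\infty,-\frac12]$. Since $v\ge1$ on $\spt\mu_0$ and the density of $m_0$ is nondecreasing on $[-1,0]$,
\[
m^\eps_1\big([\tfrac12,\infty)\big)\ge m_0((-\theta,0])=\omega(\theta)\ge\tfrac12\omega(\delta).
\]
In any transport of $m^\eps_1$ to $m^0_1$ this mass moves a distance at least $1$, which proves the claim.
\end{proof}

\begin{thebibliography}{99}

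\bibitem{AMMT} Y. Achdou, P. Mannucci, C. Marchi, N. Tchou, \emph{Deterministic mean field games with control on the acceleration}, NoDEA Nonlinear Differential Equations Appl. 27 (2020). arXiv:1908.03330.

\bibitem{AM} G. Alberti, S. M\"uller, \emph{A new approach to variational problems with multiple scales}, Comm. Pure Appl. Math. 54 (2001), 761--825.

\bibitem{AB} O. Alvarez, M. Bardi, \emph{Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations}, Mem. Amer. Math. Soc. 204 (2010).

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AG} Z. Artstein, V. Gaitsgory, \emph{The value function of singularly perturbed control systems}, Appl. Math. Optim. 41 (2000), 425--445.

\bibitem{AV} Z. Artstein, A. Vigodner, \emph{Singularly perturbed ordinary differential equations with dynamic limits}, Proc. Roy. Soc. Edinburgh Sect. A 126 (1996), 541--569.

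\bibitem{BCD} M. Bardi, I. Capuzzo-Dolcetta, \emph{Optimal control and viscosity solutions of Hamilton--Jacobi--Bellman equations}, Birkh\"auser, 1997.

\bibitem{BC} M. Bardi, P. Cardaliaguet, \emph{Convergence of some mean field games systems to aggregation and flocking models}, Nonlinear Anal. 204 (2021), 112199.

\bibitem{CC} P. Cannarsa, R. Capuani, \emph{Existence and uniqueness for mean field games with state constraints}, in: PDE models for multi-agent phenomena, Springer INdAM Ser. 28, 2018.

\bibitem{CM1} P. Cannarsa, C. Mendico, \emph{Mild and weak solutions of mean field game problems for linear control systems}, Minimax Theory Appl. 5 (2020), 221--250.

\bibitem{CM2} P. Cannarsa, C. Mendico, \emph{Rate of convergence for first-order singular perturbation problems: Hamilton--Jacobi--Isaacs equations and mean field games of acceleration}, arXiv:2402.11521.

\bibitem{CL} P. Cardaliaguet, C.-A. Lehalle, \emph{Mean field game of controls and an application to trade crowding}, Math. Financ. Econ. 12 (2018), 335--363.

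\bibitem{CDMe} G. Carlier, A. Delalande, Q. M\'erigot, \emph{Quantitative stability of the pushforward operation by an optimal transport map}, Found. Comput. Math. (2025).

\bibitem{CDM} A. Cesaroni, N. Dirr, C. Marchi, \emph{Homogenization of a mean field game system in the small noise limit}, SIAM J. Math. Anal. 48 (2016), 2701--2729.

\bibitem{DGT} R. Dumitrescu, J. Gutierrez Pineda, P. Tankov, \emph{Fast and slow mean-field games}, arXiv:2608.03376.

\bibitem{GV} D. A. Gomes, V. K. Voskanyan, \emph{Extended deterministic mean-field games}, SIAM J. Control Optim. 54 (2016), 1030--1055.

\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--251.

\bibitem{JM} J. Jackson, A. R. M\'esz\'aros, \emph{Quantitative convergence for displacement monotone mean field games of control}, arXiv:2507.17014.

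\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{LLLM} M. Li, H. Liao, X. Liu, C. Mou, \emph{On the fixed-point problem in mean field games of control}, arXiv:2612.10524.

\bibitem{LS} P.-L. Lions, P. E. Souganidis, \emph{Homogenization of the backward-forward mean-field games systems in periodic environments}, Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl. 31 (2020).

\bibitem{Men} C. Mendico, \emph{A singular perturbation problem for mean field games of acceleration: application to mean field games of control}, arXiv:2107.08479. Theorem numbers refer to the version of April 2023.

\bibitem{SS} F. Santambrogio, W. Shim, \emph{A Cucker--Smale inspired deterministic mean field game with velocity interactions}, SIAM J. Control Optim. 59 (2021). arXiv:2009.07519.

\end{thebibliography}

\end{document}
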